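# A SHORT PROOF OF THE SECOND ORDER OPTIMALITY PRINCIPLE FOR A TIME-OPTIMAL PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An elementary proof is given of the optimality principle of Agračev and Gamkrelidze. The principle concerns a time-optimal problem with fixed end-points for a smooth equation affine in the control, with the control ranging over a closed convex polyhedron. Without any normality assumption, a single adjoint function gives the condition of each order $m$ at every point near which the optimal control is of class $C^m$. This function is found by minimizing the distance to the target shortly before the optimal time, and the conditions then follow by integration by parts. One side assertion of the original statement, that a certain dense set is open, is false in general; we prove that its interior is dense.

Bibliography: 12 titles.

The optimality principle of [1] (Theorem 2.2 there) supplements the maximum principle, for a time-optimal problem with fixed end-points, linear control and a polyhedral control set, by an infinite chain of conditions on singular arcs. Its original proof builds a cone out of packets of perturbations, cancels their lower order terms by correcting perturbations, and applies a topological covering argument. A separate study of integral forms with polynomial kernels then turns the outcome into pointwise conditions.

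Here we obtain the principle in two steps, neither of which requires steering a perturbed trajectory to the target. First, since the target cannot be reached before the optimal time, the distance to it at an earlier time is a smooth function of the control. The first and second derivative tests at a minimum of this function, slightly penalized, give an adjoint function for which the second variation is not positive definite on any $(n+1)$-dimensional space of admissible directions. Second, if one of the conditions failed, an explicit substitution would produce such a space. Apart from calculus and compactness, we use only the differentiability of solutions with respect to parameters.

There are four sections. In §1 we introduce the kernel of the second variation and the Legendre operators. The principle is stated in §2 as Theorem 2.1 and proved in §3. In §4, which is not needed for the principle, we recover by the same method the criterion for individual packets, Theorem 2.1 of [1].

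The conditions themselves go back to Kelley, Kopp and Moyer [2] and Goh [3]. Proofs by means of cones of variations are given in [1] and [4]; for later developments see [5] and [6]. The plan of first bounding the index of the second variation and then localizing belongs to Agrachev and Gamkrelidze [7]. It is presented for open control sets in [8, Chapter 20], where the bound comes from an open mapping theorem resting on a study of quadratic mappings. The closest antecedent of our first step is the work of Arutyunov [9], [10]. From it we take the ideas of bounding the index by a penalty and of passing from finite-dimensional families to all perturbations by compactness; for the first order version of the penalty argument see McShane [11]. In the second step, the rescaling and the integration by parts for odd orders come from [1]. For piecewise analytic data, much finer information on the same forms is obtained by spectral methods in [12].

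Our contribution is the reduction of this plan to two short computations. Minimizing at an earlier time removes the open mapping theorem, the penalty parameter and any distinction between normal and abnormal solutions. The substitution (3.5) treats all orders, even and odd, without Fourier series or spectral theory.

## §1. The variations of a trajectory, the kernel of the second variation, and the Legendre operators

We consider the equation

$$\dot x=f(t,x,u)=g(t,x)+G(t,x)u,\qquad x\in\mathbf R^n,\quad u\in U\subset\mathbf R^r, \tag{1.1}$$

where $g$ and $G$ are infinitely differentiable and $U$ is a closed convex polyhedron, possibly unbounded. Controls are square-integrable functions with values in $U$. States are columns, adjoint vectors are rows, and a star denotes transposition. We fix a solution

$$\tilde u(t),\quad \tilde x(t),\qquad 0\le t\le a, \tag{1.2}$$

and write $f_x(t)$, $f_u(t)$, $f_{xu}(t)$, $f_{xx}(t)$ for the derivatives of $f$ along it. Let $\Gamma(t,s)$ be the transition matrix of $\dot y=f_x(t)y$.

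For a bounded measurable function $v:[0,a]\to\mathbf R^r$, the *first and second variations* $\delta_1x(t;v)$ and $\delta_2x(t;v)$ are the solutions, vanishing at $t=0$, of

$$\begin{aligned}
\delta_1\dot x&=f_x(t)\,\delta_1x+f_u(t)v,\\
\delta_2\dot x&=f_x(t)\,\delta_2x+f_{xu}(t)[v,\delta_1x]+\tfrac12f_{xx}(t)[\delta_1x,\delta_1x].
\end{aligned}$$

We use the standard theorem on dependence on parameters in the following form. Let $v$ range over a sufficiently small neighborhood of zero in a finite-dimensional space of bounded functions. Then the solution of $\dot x=f(t,x,\tilde u+v)$, $x(0)=\tilde x(0)$, exists on $[0,a]$, and it and its first two derivatives with respect to $v$ are continuous in $(t,v)$. At zero, these derivatives in a direction $v$ are $\delta_1x(t;v)$ and $2\delta_2x(t;v)$.

For $p,q\in\mathbf R^r$ put

$$\begin{aligned}
F_1(t,s)[p,q]&=f_{xu}(t)[p,\Gamma(t,s)f_u(s)q],\\
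F_2(\tau,t,s)[p,q]&=f_{xx}(\tau)[\Gamma(\tau,t)f_u(t)p,\ \Gamma(\tau,s)f_u(s)q],
\end{aligned}$$

and define the kernel

$$K(t,s)[p,q]=\Gamma(a,t)F_1(t,s)[p,q]-\Gamma(a,s)F_1(s,t)[q,p]+\int_t^s\Gamma(a,\tau)F_2(\tau,t,s)[p,q]\,d\tau. \tag{1.3}$$

It is continuous on $[0,a]^2$, and it is of class $C^m$ on $I\times I$ if $\tilde u$ is of class $C^m$ on the interval $I$. Since $f_{xx}$ is symmetric,

$$K(t,s)[p,q]=-K(s,t)[q,p]. \tag{1.4}$$

The following formula is well known in its Lie bracket form (see [8, Chapter 20]).

PROPOSITION 1.1. *If $\delta_1x(a;v)=0$, then*

$$2\delta_2x(a;v)=\iint_{0<s<t<a}K(t,s)[v(t),v(s)]\,ds\,dt. \tag{1.5}$$

PROOF. The first variation vanishes at both ends of $[0,a]$, so its value at $\tau$ equals each of

$$\xi^-(\tau)=\int_0^\tau\Gamma(\tau,s)f_u(s)v(s)\,ds,\qquad \xi^+(\tau)=-\int_\tau^a\Gamma(\tau,t)f_u(t)v(t)\,dt.$$

Hence

$$2\delta_2x(a;v)=\int_0^a\Gamma(a,\tau)\big\{f_{xu}(\tau)[v,\xi^-]+f_{xu}(\tau)[v,\xi^+]+f_{xx}(\tau)[\xi^+,\xi^-]\big\}\,d\tau.$$

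By Fubini's theorem, the three summands give the three terms of (1.3), in the same order. This proves the proposition.

Let $S_m$ be the open set of points of $(0,a)$ near which $\tilde u$ is of class $C^m$. The *Legendre operator of order* $m\ge0$ is defined by

$$\mathfrak L_mf(\sigma)=\Gamma(\sigma,a)\,\frac{\partial^mK}{\partial s^m}(\sigma,s)\Big|_{s=\sigma},\qquad\sigma\in S_m. \tag{1.6}$$

Following the convention of [1], we set it equal to zero outside $S_m$.

This is the operator of [1]. Indeed, the first two terms of (1.3) give the first two terms of formula (1.20) there. The third gives the remaining sum, by the rule

$$\frac{d^m}{ds^m}\int_\sigma^s\Theta(\tau,s)\,d\tau\,\Big|_{s=\sigma}=\sum_{i=1}^m\binom mi\,\partial_\tau^{\,i-1}\partial_s^{\,m-i}\Theta(\sigma,\sigma).$$

It remains to describe the admissible directions. Denote by $\mathcal C$ the set of bounded measurable $v$ such that $\tilde u+\theta v$ is a control for some $\theta>0$. Functions equal almost everywhere are identified. Since $U$ is convex, $\mathcal C$ is a convex cone.

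Write $U$ as the solution set of finitely many inequalities $\nu_ju\le b_j$. If $\tilde u$ is continuous at $\sigma$, let $R_\sigma$ be the common kernel of those $\nu_j$ for which $\nu_j\tilde u(\sigma)=b_j$. This is the subspace parallel to the smallest face of $U$ containing $\tilde u(\sigma)$. At points of discontinuity put $R_\sigma=\{0\}$. Thus $R_\sigma$ is the range of the orthogonal projection $\pi_\sigma$ of [1].

PROPOSITION 1.2. *If $\tilde u$ is continuous at $\hat\sigma$, then every bounded measurable function with values in $R_{\hat\sigma}$ and support in a sufficiently small neighborhood of $\hat\sigma$ belongs to $\mathcal C$.*

PROOF. Such a function does not affect the inequalities that are equalities at $\tilde u(\hat\sigma)$. The other inequalities hold for $\tilde u(t)$ with a fixed margin when $t$ is near $\hat\sigma$.

## §2. Statement of the theorem

From now on the solution (1.2) is *time-optimal*: no trajectory of (1.1) leaving $\tilde x(0)$ at time $0$ reaches $\tilde x(a)$ at a time $t<a$. Let $\Psi$ be the set of nonzero solutions of $\dot\psi=-\psi f_x(t)$ such that, for almost all $t$,

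$$\psi(t)f_u(t)\,(u-\tilde u(t))\le0\qquad\forall u\in U. \tag{2.1}$$

This is the maximum condition for equation (1.1).

For $\psi\in\Psi$, $\hat\sigma\in(0,a)$ and $m\ge0$, consider the condition

$$\psi(\sigma)\mathfrak L_if(\sigma)[p,q]=0\qquad\forall p,q\in R_{\hat\sigma},\quad\forall i<m,\quad\forall\sigma\text{ near }\hat\sigma, \tag{2.2}$$

which is vacuous for $m=0$. Let $E_m$ be the set of points $\hat\sigma$ having a neighborhood in which (2.2) holds for all $\psi\in\Psi$. Let $D_m$ consist of those $\hat\sigma\in E_m$ at which the form $\psi(\hat\sigma)\mathfrak L_mf(\hat\sigma)$ is nonzero on $R_{\hat\sigma}$ for some $\psi\in\Psi$.

THEOREM 2.1 (OPTIMALITY PRINCIPLE). *Let (1.2) be a time-optimal solution of (1.1) with fixed end-points.*

(A) *There is a function $\tilde\psi\in\Psi$ with the following property. Whenever (2.2) holds for $\psi=\tilde\psi$, a point $\hat\sigma\in(0,a)$ and an integer $m\ge0$, we have, for all $p,q\in R_{\hat\sigma}$,*

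$$\tilde\psi(\hat\sigma)\mathfrak L_mf(\hat\sigma)[p,q]=0\qquad\text{if } m \text{ is even}, \tag{2.3}$$

$$(-1)^{\frac{m+3}2}\,\tilde\psi(\hat\sigma)\mathfrak L_mf(\hat\sigma)[p,p]\le0\qquad\text{if } m \text{ is odd}. \tag{2.4}$$

*In particular, these relations hold at every point of $E_m$.*

(B) *For each $m\ge0$, the set $E_m\cup\bigcup_{i<m}D_i$ contains an open dense subset of $(0,a)$.*

Assertion (A) contains the necessary condition in Theorem 2.2 of [1], where (2.2) is required for every $\psi\in\Psi$ and not only for $\tilde\psi$. Assertion (B) contains the density statement of that theorem.

REMARK. In [1] the sets $E_m$ and the union in (B) are also said to be open. This can fail when the face containing $\tilde u(\sigma)$ changes. Let $c(t)\ge0$ be a smooth function whose zeros are exactly $1$ and the points $1+1/j$, $j\ge2$, and consider

$$\dot x_1=u-(t-1)^2,\qquad \dot x_2=1-c(t)x_1^2,\qquad U=[0,\infty).$$

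The solution $\tilde u=(t-1)^2$, $\tilde x=(0,t)^*$, $0\le t\le2$, is time-optimal because $\dot x_2\le1$. Here $\Psi$ consists of the constants $(0,\psi_2)$ with $\psi_2\ne0$, and

$$\mathfrak L_0f=0,\qquad \psi\,\mathfrak L_1f(\sigma)[p,q]=-2\psi_2c(\sigma)pq.$$

Moreover, $R_1=\{0\}$ and $R_\sigma=\mathbf R$ for $\sigma\ne1$. Hence $D_0=\varnothing$, $D_1=\{\sigma\in(0,2):c(\sigma)>0\}$ and $E_2=\{1\}$. Neither $E_2$ nor $D_0\cup D_1\cup E_2$ is open.

## §3. Proof of Theorem 2.1

Optimality enters only through the following lemma, which is proved at the end of the section.

LEMMA. *There is a row $\chi$ of unit length such that:*

(a) *$\chi\,\delta_1x(a;w)\le0$ for every $w\in\mathcal C$;*

(b) *every $(n+1)$-dimensional linear space $V\subset\mathcal C$ contains an element $v\ne0$ with $\delta_1x(a;v)=0$ and $\chi\,\delta_2x(a;v)\le0$.*

PROOF OF (A). Put $\tilde\psi(t)=\chi\Gamma(a,t)$. Property (a) says that $\int_0^a\tilde\psi f_uw\,dt\le0$ for $w\in\mathcal C$. Given $u\in U$ and $N>0$, take $w=u-\tilde u$ on the set where $|\tilde u|\le N$ and $\tilde\psi f_u(u-\tilde u)>0$, and $w=0$ elsewhere. It follows that this set has measure zero. Letting $N$ run through the positive integers and $u$ through a countable dense subset of $U$, we obtain (2.1). Thus $\tilde\psi\in\Psi$.

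By (b) and Proposition 1.1,

$$Q(v)=\iint_{0<s<t<a}\chi K(t,s)[v(t),v(s)]\,ds\,dt \tag{3.1}$$

*is not positive definite on any $(n+1)$-dimensional linear space contained in $\mathcal C$.*

Suppose that (2.2) holds for $\tilde\psi$. We may assume that $\hat\sigma\in S_m$, since otherwise $\mathfrak L_mf(\hat\sigma)=0$. All bilinear forms will be restricted to $R=R_{\hat\sigma}$. Put $L=\tilde\psi(\hat\sigma)\mathfrak L_mf(\hat\sigma)$.

By (1.6), condition (2.2) means that, for $t$ near $\hat\sigma$, the function $s\mapsto\chi K(t,s)$ has vanishing derivatives of all orders less than $m$ at $s=t$. Taylor's formula therefore gives

$$\chi K(t,s)=\frac{(s-t)^m}{m!}\,\big(L+o(1)\big)\qquad(t,s\to\hat\sigma). \tag{3.2}$$

Together with (1.4), this shows that $L$ is skew-symmetric when $m$ is even.

Let $y$ be a smooth $R$-valued function with compact support in $(-1,1)$, and set

$$v_\varepsilon(t)=y^{(m+1)}\Big(\frac{t-\hat\sigma}{\varepsilon}\Big). \tag{3.3}$$

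By Proposition 1.2, all these functions belong to $\mathcal C$ once $\varepsilon>0$ is small. Since

$$\int_{-1}^t\frac{(s-t)^m}{m!}\,y^{(m+1)}(s)\,ds=(-1)^my(t),$$

a change of variables in (3.1), combined with (3.2), yields

$$\lim_{\varepsilon\to0}\varepsilon^{-m-2}Q(v_\varepsilon)=(-1)^m\int_{-1}^1L[y^{(m+1)},y]\,dt. \tag{3.4}$$

Now fix $p,q\in R$, with $q=0$ if $m$ is odd, and take

$$y=\varphi\,p+\varphi'q, \tag{3.5}$$

where $\varphi$ is a smooth scalar function with compact support in $(-1,1)$. We integrate by parts in (3.4). If $m=2j-1$, the limit is

$$-L[p,p]\int\varphi^{(2j)}\varphi\,dt=(-1)^{j+1}L[p,p]\int(\varphi^{(j)})^2dt.$$

If $m=2j-2$, then by skew-symmetry it is

$$L[p,q]\int\big(\varphi^{(2j-1)}\varphi'-\varphi^{(2j)}\varphi\big)\,dt=2(-1)^{j+1}L[p,q]\int(\varphi^{(j)})^2dt.$$

In both cases the limit has the form $\kappa\int(\varphi^{(j)})^2dt$, with $\kappa$ independent of $\varphi$.

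Suppose that $\kappa>0$, and let $\varphi$ range over any fixed space of dimension $n+1$. On this space the quadratic forms $\varphi\mapsto\varepsilon^{-m-2}Q(v_\varepsilon)$ converge to a positive definite form, so they are positive definite for small $\varepsilon$. The corresponding $v_\varepsilon$ then form an $(n+1)$-dimensional space in $\mathcal C$ on which $Q$ is positive definite, which is impossible.

Hence $\kappa\le0$. For odd $m$ this is (2.4), because $j+1=(m+3)/2$. For even $m$, applying it to both $q$ and $-q$ gives (2.3).

PROOF OF (B). The subspace $R_\sigma$ takes only finitely many values $R$. For each of them and each $i<m$, let $Z_{R,i}$ be the set of $\sigma$ at which $\psi(\sigma)\mathfrak L_if(\sigma)$ is nonzero on $R$ for some $\psi\in\Psi$. This set is open, because $\mathfrak L_if$ is continuous on $S_i$ and zero elsewhere. Removing the boundaries of these finitely many open sets leaves an open dense subset of $(0,a)$.

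Let $\hat\sigma$ lie in this subset, and put $R=R_{\hat\sigma}$. Let $i$ be the least index with $\hat\sigma\in Z_{R,i}$, or $i=m$ if there is none. For $h<i$, the point $\hat\sigma$ is outside the closure of $Z_{R,h}$. Hence $\hat\sigma\in E_i$, and $\hat\sigma\in D_i$ if $i<m$.

PROOF OF THE LEMMA. Each $w$ in (a) imposes a closed condition on $\chi$. So does each $V$ in (b), since $v$ may be taken in the compact unit sphere of $V$. The sphere $|\chi|=1$ is compact, so it suffices to satisfy finitely many conditions, corresponding to $w_1,\dots,w_k$ and $V_1,\dots,V_l$.

Give the space of parameters

$$z=(\lambda_1,\dots,\lambda_k,v_1,\dots,v_l)\in\mathbf R^k\times V_1\times\dots\times V_l$$

a Euclidean norm. Let $x(t,z)$ be the trajectory from $\tilde x(0)$ corresponding to $\tilde u+\sum\lambda_iw_i+\sum v_j$. For small $\rho>0$, this function is a control whenever $z$ lies in the compact set

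$$Z=\{z:\ |z|\le\rho,\ \lambda_1,\dots,\lambda_k\ge0\}.$$

Indeed, $U$ is convex, and the perturbation is a combination, with small nonnegative coefficients, of finitely many fixed elements of $\mathcal C$: the $w_i$, basis vectors of the $V_j$, and the negatives of these basis vectors.

For $t<a$, let $z_t$ be a minimum point on $Z$ of the function

$$|x(t,z)-\tilde x(a)|+|z|^4. \tag{3.6}$$

Comparison with $z=0$ gives $|z_t|^4\le|\tilde x(t)-\tilde x(a)|$, so $z_t\to0$ as $t\to a$. In particular, $|z_t|<\rho$ for $t$ near $a$. By optimality, $x(t,z_t)\ne\tilde x(a)$. Thus (3.6) is twice differentiable near $z_t$, and we may define the unit row

$$\chi_t=\frac{(\tilde x(a)-x(t,z_t))^*}{|\tilde x(a)-x(t,z_t)|}.$$

We can increase $\lambda_i$ without leaving $Z$. The first derivative test gives

$$\chi_t\,x_{\lambda_i}(t,z_t)\le4|z_t|^3. \tag{3.7}$$

Since $\dim V_j>n$, there is a unit vector $e_{j,t}\in V_j$ with $x_z(t,z_t)e_{j,t}=0$. We can move along it in both directions without leaving $Z$. As the first derivative of $x$ in this direction vanishes, the second derivative of the distance in (3.6) is $-\chi_tx_{zz}(t,z_t)[e_{j,t},e_{j,t}]$. The second derivative test gives

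$$\chi_t\,x_{zz}(t,z_t)[e_{j,t},e_{j,t}]\le12|z_t|^2. \tag{3.8}$$

Choose a sequence $t\to a$ along which $\chi_t$ and all the $e_{j,t}$ converge, to unit vectors $\chi$ and $e_j\in V_j$. In the limit we obtain

$$\chi\,\delta_1x(a;w_i)\le0,\qquad\delta_1x(a;e_j)=0,\qquad\chi\,\delta_2x(a;e_j)\le0.$$

This proves the lemma, and with it the theorem.

REMARK. For $m=0$, the proof of (A) uses only the continuity of $\tilde u$ at the point $\hat\sigma$. Hence (2.3) remains true if $\mathfrak L_0f$ is defined by (1.6) on all of $(0,a)$.

## §4. The criterion for individual packets of perturbations

In [1] the principle is deduced from a statement about a single function $p(t)$. We show that this statement also follows from the lemma.

Let $P^{(m)}$ be the space of square-integrable functions $p:[-1,1]\to\mathbf R^r$ whose coordinates are orthogonal to all polynomials of degree at most $m$. We extend them by zero. For $\sigma\in S_i$, the *Legendre form* is

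$$\omega_i(\chi,\sigma)[p]=\frac12\,\frac{d^i}{d\varepsilon^i}\Big|_{\varepsilon=0}\iint_{-1<s<t<1}\chi K(\sigma+\varepsilon t,\sigma+\varepsilon s)[\pi_\sigma p(t),\pi_\sigma p(s)]\,ds\,dt. \tag{4.1}$$

For $\sigma\notin S_i$ it is zero. This agrees with definition (1.15) of [1], because $K(t,s)[p,q]=B(t,s)[p,q]-B(s,t)[q,p]$ for the kernel $B$ used there.

THEOREM 4.1. *Under the assumptions of Theorem 2.1, let $\tilde\psi$ be the function constructed in §3, let $\chi=\tilde\psi(a)$, and let $\hat\sigma\in(0,a)$. Then $\omega_0(\chi,\hat\sigma)=0$. If $m\ge1$ and $p\in P^{(m)}$ satisfy*

$$\omega_i(\chi,\sigma)[\pi_{\hat\sigma}p]=0\qquad\forall i<m,\quad\forall\sigma\text{ near }\hat\sigma, \tag{4.2}$$

*then $\omega_m(\chi,\hat\sigma)[p]\le0$.*

PROOF. The first assertion follows from (2.3) with $m=0$. For the second, we may assume that $\hat\sigma\in S_m$ and $p=\pi_{\hat\sigma}p$. For $\sigma$ near $\hat\sigma$ we have $R_\sigma\supset R_{\hat\sigma}$, so $\pi_\sigma p=p$ and $\omega_m(\chi,\sigma)[p]$ is continuous in $\sigma$.

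Suppose that this quantity is positive at $\hat\sigma$. Then it is positive at some points $\sigma_0<\dots<\sigma_n$ close to $\hat\sigma$. Put $v_j(t)=p((t-\sigma_j)/\varepsilon)$, and consider $Q(\sum c_jv_j)$ as a quadratic form in $c_0,\dots,c_n$. By (4.1) and (4.2), the coefficient of $c_j^2$ is

$$\frac{2\varepsilon^{m+2}}{m!}\,\omega_m(\chi,\sigma_j)[p]+o(\varepsilon^{m+2}).$$

For $h<j$ and small $\varepsilon$, the coefficient of $c_jc_h$ is

$$\varepsilon^2\int_{-1}^1\!\int_{-1}^1\chi K(\sigma_j+\varepsilon t,\sigma_h+\varepsilon s)[p(t),p(s)]\,ds\,dt=o(\varepsilon^{m+2}),$$

because the Taylor polynomial of degree $m$ in $s$ integrates to zero against $p(s)$.

The form is therefore positive definite for some small $\varepsilon$, which we fix. Since $K$ is bounded, the form stays positive definite when $p$ is replaced by a bounded $R_{\hat\sigma}$-valued function sufficiently close to it in $L_2[-1,1]$. By Proposition 1.2, the $v_j$ then span an $(n+1)$-dimensional space in $\mathcal C$. This contradicts the property of $Q$ stated after (3.1), and the theorem is proved.
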